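\documentclass[prl,onecolumn,floatfix]{revtex4}
\usepackage{amsmath}
\usepackage{amsfonts}

\begin{document}

\title{Beyond the work theorem: The branching perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine which statistics of work and of coarse-grained readings can be produced, to arbitrary accuracy, by classical time-reversible Hamiltonian systems that start in canonical equilibrium. The protocols are built from finitely many moves in general position, and the readings are discrete and even in the momenta. The condition is that the Crooks relation extend from protocols to branching trees of protocols. One particle on a line then suffices. In this setting, every analytic identity among averages of bounded continuous observables follows from the Crooks relation and causality, but some inequalities do not. For instance, if the initial and final readings of four protocols that meet at one control value have Clauser-Horne-Shimony-Holt value $S\geq2$, the average dissipated work is at least $\frac14kT(S-2)\ln[S/(4-S)]$. This is sharp, even for readings that show no arrow of time. We also give a dissipationless $n$-qubit experiment whose classical imitation dissipates at least of order $2^{n/2}kT$.
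\end{abstract}

\maketitle

Microscopic reversibility has repeatedly turned out to imply more than was thought: Onsager's reciprocal relations, the nonlinear relations of Bochkov and Kuzovlev~\cite{bk}, and the work theorem of Jarzynski and Crooks~\cite{jc}. Is anything left? This letter answers the question for classical systems driven out of canonical equilibrium by moves in general position, in a sense defined below.

We start from the formula of Kawai, Parrondo and Van den Broeck~\cite{kpv},
\begin{equation}
\langle W_{\rm diss}\rangle=kT\,D(\rho\|\widetilde\rho).
\label{kpv}
\end{equation}
Here $D$ is the relative entropy, and $\rho$ and $\widetilde\rho$ are the phase space densities of the forward and backward experiments at one intermediate time, with the momenta inverted in the latter. Applying $D$ to observed data gives a lower bound, on which much of thermodynamic inference rests~\cite{inference}. We use another feature of Eq.~(\ref{kpv}): $\rho$ depends only on the earlier part of the protocol, and $\widetilde\rho$ only on the later part. One phase point therefore belongs to many experiments, and links protocols that are not each other's reverse.

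Our central result is that these links, written as a Crooks relation on trees of protocols, are necessary and sufficient for data to be a limit of Hamiltonian data (Theorem~1). They add no analytic identities to the work theorem and causality (Theorem~2), but they do add inequalities. The simplest involves one control parameter, four protocols, and one bit read at the start and at the end. If the Clauser-Horne-Shimony-Holt (CHSH) combination~\cite{chsh} of the four correlations is $S\geq2$, then on average over the four protocols
\begin{equation}
\langle W_{\rm diss}\rangle\geq\frac{kT}{4}\,(S-2)\ln\frac{S}{4-S}.
\label{law}
\end{equation}
The right side can be arbitrarily large while the relative entropy of the readings vanishes for every protocol (Theorem~3).

The closest converse we know is that of Alhambra \emph{et al.}~\cite{alhambra}, who characterized the transition and work statistics of a single thermal operation. Here one system must serve all protocols. That joint laws underlie Bell inequalities is due to Fine, and gluing laws along trees goes back to Vorob'ev~\cite{fine}. Leifer and Pusey derived Bell inequalities between past and future from time symmetry~\cite{lp}, and temporal CHSH tests were related to work and erasure in Ref.~\cite{temporal}. Dissipation bounds from time-symmetric data are known for Markov jump dynamics with time-even states~\cite{skinner}. Equation~(\ref{law}) needs no such assumption.

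From now on $kT=1$. Fix finitely many values $\lambda_v$ of the control, which may have several components, and call them \emph{stations}. Fix also finitely many \emph{moves}. A move $a$ is a smooth path $\lambda_a(t)$ of finite duration from one station to another or to itself, and its time reverse $\tilde a$ is also a move. The moves are in \emph{general position} if each passes, just once and with nonzero velocity, through a control value that is not a station and that no other move visits, except its reverse. Examples are one parameter stepping up and down a grid at fixed speed, and regular curves with finitely many crossings in two or more dimensions.

A Hamiltonian system, including any bath, is a function $H(z;\lambda)$ that is invariant under the momentum inversion $\theta$, has well-defined flows $\Phi_a$, and has canonical densities $g_v=e^{F_v-H(z;\lambda_v)}$. At each station we take a \emph{reading} $x$, a $\theta$-invariant function of $z$ with values in a fixed finite set $\mathcal X$. This function may depend on the station. For a move from $v$ to $v'$, the dissipated work $u=H(\Phi_az;\lambda_{v'})-H(z;\lambda_v)-F_{v'}+F_v$ and the flow obey
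\begin{equation}
g_{v'}(\Phi_az)=e^{-u}g_v(z),\qquad \Phi_{\tilde a}=\theta\Phi_a^{-1}\theta .
\label{micro}
\end{equation}

A \emph{protocol} $w$ is a sequence of $n\geq0$ consecutive moves. Its \emph{record} is $\gamma=(x_0,u_1,x_1,\dots,u_n,x_n)$, and $W_{\rm diss}=\sum_iu_i$. The reversed record $\tilde\gamma$ has the opposite order and works of the opposite sign. A \emph{behavior} $P$ assigns to each protocol a probability law $P_w$ for its record. We call $P$ \emph{admissible} if it is causal, meaning that $P_w$ is the marginal of $P_{wa}$, and satisfies the detailed Crooks relation
\begin{equation}
P_{\tilde w}(d\tilde\gamma)=e^{-W_{\rm diss}}P_w(d\gamma).
\label{crooks}
\end{equation}
A Hamiltonian system started in equilibrium has an admissible behavior. We call $P$ \emph{mechanical} if one sequence of Hamiltonian systems has laws converging weakly to $P_w$ for all $w$. It is mechanical \emph{up to length $n$} if this holds for $|w|\leq n$.

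We now let protocols branch. A \emph{tree} $\mathcal T$ is a finite tree with oriented edges, whose nodes carry stations and whose edges carry moves between them. The edges leaving a node carry distinct moves, and so do the edges entering it. A record on $\mathcal T$ gives a reading to each node and a work to each edge. In a Hamiltonian system, draw a canonical phase point at one node $r$, the root. Propagate it by $\Phi_a$ along the edges and by $\Phi_a^{-1}$ against them. The law $\mu_{\mathcal T,r}$ of the resulting record obeys three rules.

(A) \emph{Pruning.} The marginal of $\mu_{\mathcal T,r}$ on a subtree $\mathcal T'$ containing $r$ is $\mu_{\mathcal T',r}$.

(B) \emph{Rerooting.} For an edge from $r$ to $r'$ with work $u$, one has $\mu_{\mathcal T,r'}=e^{-u}\mu_{\mathcal T,r}$.

(C) \emph{Reversal.} Reversing all edges and their moves changes the law only by $u\to-u$ on every edge.

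Rule (A) is immediate, (B) follows from Eq.~(\ref{micro}) and Liouville's theorem, and (C) follows by applying $\theta$ at every node.

On directed paths the three rules say exactly that $P$ is admissible. Indeed, (B) forces the law rooted at the $j$th node to be $e^{-u_1-\dots-u_j}P_w$, and (C) then becomes Eq.~(\ref{crooks}). Causality allows us to prune the last edge, and by (C) also the first. Pruning all edges shows that each of these laws is normalized.

For a given $n\geq1$, two kinds of tree will suffice. The tree $\mathcal B_v$ has a root at station $v$, all protocols of length at most $n$ leaving it, and all those arriving at it. Reversal maps $\mathcal B_v$ onto itself. The tree $\mathcal C_a$ has a central edge $a$, all protocols of length at most $n-1$ arriving at its tail, and all those leaving its head. If $a$ goes from $v$ to $v'$, then $\mathcal C_a$ lies in $\mathcal B_v$ with its tail at the root, and in $\mathcal B_{v'}$ with its head at the root.

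\medskip
\noindent\textbf{Theorem 1.} \emph{Let the moves be in general position. For a behavior $P$ and $n\geq1$, the following are equivalent.}

\emph{(i) $P$ is mechanical up to length $n$.}

\emph{(ii) The laws $P_w$ with $|w|\leq n$ extend to probability laws on all rooted trees that obey (A)--(C).}

\emph{(iii) There are reversal-invariant probability laws $m_v$ for the records on $\mathcal B_v$, with marginal $P_w$ on each protocol $w$ leaving the root, such that for each move $a$ from $v$ to $v'$}
\begin{equation}
m_{v'}\big|_{\mathcal C_a}=e^{-u}\,m_v\big|_{\mathcal C_a},
\label{branch}
\end{equation}
\emph{where $u$ is the work on the central edge.}

\emph{(iv) Statement (i) holds with systems $H=p^2/2M+U(q;\lambda)$, where $q\in\mathbb R$, $U$ is smooth, and the readings depend only on $q$.}

\emph{If the works are integrable under these $P_w$, the mean dissipated works in (iv) can be made to converge as well. This, and the equivalence of (i), (ii) and (iv), also hold for $n=\infty$.}
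\medskip

Clearly (iv) implies (i), and (ii) implies (iii). To see that (i) implies (ii), take the tree laws of the approximating systems. The work on an edge is tight along the sequence when the root is an end of that edge, because the laws for $a$ and $\tilde a$ converge. Tightness survives a step of the root from $r'$ to a neighbor $r$. Indeed, if $u$ is the work on the edge between them, (B) gives
\[
\mu_{\mathcal T,r}(A)\leq e^{L}\mu_{\mathcal T,r'}(A)+\mu_{\mathcal T,r}(|u|>L)
\]
for every event $A$ and every $L>0$. Hence a diagonal subsequence converges on all rooted trees. The rules pass to the limit, (B) by testing against continuous functions of compact support. This argument also covers $n=\infty$. It remains to derive (iv) from (iii) for finite $n$, since a diagonal sequence then gives $n=\infty$.

We first build a \emph{finite model}. This consists of finite sets $\Omega_v$ with involutions $\theta$, positive $\theta$-invariant probabilities $g_v$, $\theta$-invariant readings, and bijections $\Phi_a$ obeying Eq.~(\ref{micro}), which now defines the works. Each state will carry a forecast for the next $n$ moves, and each move will hand the forecast on. The construction combines a bath with an exponential density of states, as in Ref.~\cite{alhambra}, with a matching of local patterns of the kind used for free groups~\cite{bowen}.

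Fix a large integer $K$. Divide $[-K,K]$ into the bins $\{0\}$ and $\pm((j-1)/K,j/K]$, and put all $|u|>K$ into one further bin, called large. Replacing each work by its bin sorts the records on $\mathcal B_v$ into finitely many \emph{types} $t$, with masses $m_v(t)$. Discard those of mass zero. At each station add a dummy type, fixed by reversal, with any possible reading and with mass
\[
\delta=K^{-2}+\max_{|w|\leq n}P_w(\text{some work is large}).
\]
For a move $a$ from $v$ to $v'$, group the types at both stations into \emph{classes} by their restriction to $\mathcal C_a$. As an exception, the dummy and all types with large central work form a single class. Let $M_c$ and $M'_c$ be the masses of class $c$ at $v$ and $v'$, and put $u_c=\ln(M_c/M'_c)$. For an ordinary class, Eq.~(\ref{branch}) shows that both masses are positive and that $e^{-u_c}$ is an average of $e^{-u}$ over the class. So $u_c$ lies in the bin of the central edge. For the exceptional class both masses lie in $[\delta,2\delta]$. Thus $|u_c|\leq K$ in all cases.

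Let $\Omega_v$ consist of the pairs $(t,j)$ with $1\leq j\leq Nm_v(t)$. We will let $N\to\infty$ at fixed $K$. Change the number of dummy states by $O(1)$ so that all $\Omega_v$ have the same size. The involution $\theta$ reverses $t$, and the reading is that of $t$ at its root. Give $(t,j)$ the energy $E=\ln[j/m_v(t)]$, and take $g_v\propto e^{-E}$. Every partition function is $(1+\delta)\ln N+O(1)$. Hence free energy differences tend to zero, and the probability of type $t$ tends to $m_v(t)/(1+\delta)$.

Choose one move $a$ from each pair $\{a,\tilde a\}$. List the states of each class in order of increasing energy, both at $v$ and at $v'$. The number of states of class $c$ at $v$ with energy at most $E$ is $M_ce^E+O(1)$ as long as $e^E\leq N/2$. So, for a small $\kappa>0$ and all $l\leq\kappa N$, the $l$th states of the two lists have energies satisfying
\[
M_ce^{E}=l+O(1),\qquad M'_ce^{E'}=l+O(1).
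\]
Let $\Phi_a$ send the first of these states to the second. The work is then $u_c+O(1/l)+o(1)$. The states left over at $v$ and $v'$ are equal in number and all have energy $\ln N+O(1)$. Pair them arbitrarily. Finally put $\Phi_{\tilde a}=\theta\Phi_a^{-1}\theta$. Reversal maps the classes of $a$ to those of $\tilde a$ and exchanges $M_c$ with $M'_c$, so the same description applies to $\tilde a$. All works are bounded uniformly in $N$.

Run a protocol $w$ of length at most $n$. With probability tending to one, the initial energy lies between $\sqrt{\ln N}$ and $\ln N-\sqrt{\ln N}$. Every step then preserves its class and does work $u_c+o(1)$. Suppose also that the initial type is not the dummy and assigns no large work to $w$. Since $\mathcal C_a$ contains the future of its head to depth $n-1$, induction shows that after $i$ steps the current type agrees, on its future to depth $n-i$, with the corresponding branch of the initial type. The model therefore produces the readings that the initial type assigns to $w$, and works within $o(1)$ of the assigned bins.

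We can thus couple its record to $P_w$ so that, outside an event of probability at most $2\delta+o(1)$, the readings agree and the works differ by at most $1/K+o(1)$. Letting $N\to\infty$ and then $K\to\infty$ gives weak convergence. The excluded event contributes at most $2nK\delta+o(1)$ in absolute value to the model's mean work. If the works are integrable under $P$, then $K\delta\to0$, and the contribution of this event under $P_w$ vanishes too. So the means converge.

We next realize any finite model, in the limit, with one particle. That kicks and linear maps generate very general area-preserving maps is known~\cite{turaev}. We give a direct construction because we must also control the work. Replace $\Omega_v$ by $\Omega_v\times\{\pm\}$, splitting each probability equally, and let $\theta$ also flip the new sign while $\Phi_a$ keeps it. The behavior is unchanged, and $\theta$ has no fixed point. We may then label the states at each station as $(i,\pm)$, $1\leq i\leq L$, with $\theta$ flipping only the sign. Choose bounded smooth functions $E_i(\lambda)$ with $g_v(i,\pm)=e^{-E_i(\lambda_v)}$.

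By general position, each pair $\{a,\tilde a\}$ has its own neighborhood in control space, containing no station, where the time along $a$ extends to a smooth function of $\lambda$. Using a cutoff in $\lambda$, we can thus alter the potential as we please during a short time window of $a$, affecting no other move except $\tilde a$. A mass $M$ is equivalent to unit mass with all times stretched by $M^{-1/2}$. Taking $M$ small, we may work with unit mass and windows longer than any given constant.

For large $R$ put $c_i=4Ri$. Let $\chi$ be a smooth cutoff equal to 1 on $[-1,1]$ and supported in $(-2,2)$. Outside the windows we use
\[
U(q;\lambda)=\tfrac12\min_{i\leq L}(q-c_i)^2+\sum_{i\leq L}E_i(\lambda)\,\chi\big((q-c_i)/R\big),
\]
with the cusps rounded off. The reading is that of the nearest well. The state $(i,\pm)$ is represented by the half disc
\[
A_{i,\pm}=\{(q,p):\ (q-c_i)^2+p^2\leq R^2,\ \pm p\geq e^{-R}\}.
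\]
As $R\to\infty$, its canonical probability tends to $g_v(i,\pm)$, and all partition functions tend to the same limit. The canonical integral of $R^2+|z|^2$ over the complement of the half discs tends to zero. Outside the windows each disc rotates rigidly at unit frequency, whatever $\lambda$ does.

Inside a window we use three operations, for the moment allowing impulses and sudden switching. A kick maps $(q,p)$ to $(q,p+f(q))$. A kick by $-f$, preceded by a quarter period of the potential $q^2/2$ and followed by three quarters, gives the shear $(q+f(p),p)$. Local springs exert the force $-\sum_{j\leq2L}\omega_j^2(q-c_j)\chi((q-c_j)/R)$. With all $\omega_j=1$ they rotate the discs by any desired angle. In a time $\pi$ they give the disc at $c_j$ a half turn if $\omega_j=1$, and restore it if $\omega_j=2$. The window of $a$ consists of six steps.

1. Rotate the discs back to the orientation they had when the move began.

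2. Shear, with $f=0$ for $p\leq-e^{-R}$ and $f=4RL$ for $p\geq e^{-R}$. The $2L$ half discs now have the distinct centers $c_1,\dots,c_{2L}$.

3. Give a half turn to those whose sign is changed by the model's bijection $\Phi_a$.

4. Kick the piece at $c_j$ up by $4Rj$. The pieces now lie in disjoint horizontal strips. Shear each to the abscissa $c_i$ if its destination is $(i,-)$, or to $c_{i+L}$ if it is $(i,+)$. Kick them down again.

5. Undo the shear of step 2.

6. Rotate the discs so as to cancel the rotation that will follow the window. Fill the remaining time with one full period of a suitable potential $\omega^2q^2/2$.

The move now maps each half disc onto the prescribed one by a translation or a point reflection. The oscillation energy is preserved, so the work there is exactly that of the finite model. The same holds for $\tilde a$, by Eq.~(\ref{micro}).

All the functions $f$ can be chosen smooth, Lipschitz and of size $O(R)$. The force is therefore bounded by $h(t)(|q|+R)$, where $\int h\,dt$, impulses included, is bounded independently of $R$. Gronwall's inequality gives $|\Phi_az|\leq C(|z|+R)$, and likewise for $\tilde a$. The work in a fixed protocol is thus $O(R^2+|z|^2)$, and the complement of the half discs contributes nothing to its mean as $R\to\infty$. At fixed $R$, smooth the impulses and switchings in time. As the smoothing is removed, the flows converge locally uniformly and obey the same bound. The laws of the records then converge, and so do the mean works, by dominated convergence. This proves Theorem~1.

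Two comments are in order. First, if the works take values in a given finite set, (iii) is a finite system of linear equations in nonnegative unknowns. The mechanical behaviors up to length $n$ then form a polytope, and its faces are the complete list of constraints. Second, the theorem settles the inference problem in this setting. Suppose that finitely many reading probabilities are known to lie in open intervals. The infimum of the mean dissipation over all compatible Hamiltonian systems with integrable works equals its infimum over the compatible integrable solutions of (iii), which is a linear optimization. No general bound can be better.

We now ask whether Eq.~(\ref{branch}) hides new fluctuation identities. Given an admissible $P$ and $0\leq\varepsilon\leq1$, define a forgetful version $P^\varepsilon$ as follows. At each intermediate station, independently, the device carries on with probability $\varepsilon$. Otherwise it starts the rest of the protocol afresh, from $P$ conditioned on the current reading.

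\medskip
\noindent\textbf{Theorem 2.} \emph{Let the moves be in general position, with at most $d$ leaving any station. For every admissible $P$ and every $\varepsilon\leq1/d$, the behavior $P^\varepsilon$ is mechanical.}

\emph{Moreover, let $y(P)$ be a finite list of averages of bounded continuous functions of records, taken in any protocols. Let $\Psi$ be real analytic on an open set containing $y(P)$ for all admissible $P$. If $\Psi(y(P))=0$ for every Hamiltonian system, then $\Psi(y(P))=0$ for every admissible $P$.}
\medskip

The proof uses a gluing operation. Suppose we have laws obeying (A)--(C) on some class of trees that is closed under pruning and reversal. Partition the edges of a tree $\mathcal T$ into subtrees of that class, called pieces. Given a root $r$, anchor each piece at its node nearest to $r$. Draw the reading at $r$ from its one-node law. Then, moving outward, draw the record on each piece from its law rooted at the anchor, conditioned on the reading there. By (A) and (B), this reading almost surely has positive probability under the one-node law.

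The glued laws obey the three rules, provided the partition is pruned and reversed along with the tree. For (A), a subtree containing $r$ meets each piece in the empty set or in a subtree containing its anchor. For (B), draw first the piece that contains the edge from $r$ to $r'$. Moving the root multiplies its law by $e^{-u}$ and changes no other anchor. Rule (C) holds piece by piece.

An admissible $P$ supplies such laws on directed paths. Gluing them along a randomly cut protocol gives $P^\varepsilon$, which is therefore admissible for all $\varepsilon$. Now let $\varepsilon\leq1/d$. A station $v$ has the same number $d_v\leq d$ of entering and leaving moves. At each node of a tree, independently, pair the entering moves with the leaving ones by a uniformly random bijection with probability $\varepsilon d_v$, and otherwise pair none. Joining paired edges partitions the tree into directed paths. The law of this partition does not depend on the root, and it commutes with pruning and reversal. So the averaged glued laws obey (A)--(C). Along a protocol, each two consecutive edges are joined independently with probability $\varepsilon$. These laws thus extend $P^\varepsilon$, which is mechanical by Theorem~1.

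Finally, $y(P^\varepsilon)$ is a polynomial in $\varepsilon$. Hence $\Psi(y(P^\varepsilon))$ is analytic on $[0,1]$. By continuity of $\Psi$ it vanishes on $[0,1/d]$, so it vanishes at $\varepsilon=1$. This proves Theorem~2.

Inequalities behave differently, as three illustrations will show. In all of them, outer stations $a=1,\dots,d$ are each joined to a central station by one move, also called $a$. The protocol $ab$ goes from station $a$ to the center and then out to station $b$. Let $W_{ab}$ be its mean dissipated work, and $Q_{ab}(x,y)$ the law of its first and last readings. If $\rho_a$ is the phase space density on arrival at the center from $a$, Eq.~(\ref{kpv}) reads
\begin{equation}
W_{ab}=D(\rho_a\|\theta\rho_b).
\label{matrix}
\end{equation}
The phase point $z$ at the center fixes the first reading $\xi_a(z)$ for every $a$, and the last reading $\eta_b(z)=\xi_b(\theta z)$ for every $b$. Thus $\theta$ acts on the patterns $(\xi,\eta)\in\mathcal X^d\times\mathcal X^d$ by exchanging $\xi$ and $\eta$.

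For $d=2$, which needs only one control parameter, and readings $\pm1$, define
\[
S=\sum_{a,b}s_{ab}\langle xy\rangle_{ab},\qquad s_{11}=s_{12}=s_{21}=1,\quad s_{22}=-1 .
\]

\medskip
\noindent\textbf{Theorem 3.} \emph{(a) For weights $p_{ab}\geq0$, every Hamiltonian system satisfies}
\begin{equation}
\sum_{a,b}p_{ab}W_{ab}\geq\min_{r_1,\dots,r_d}\ \sum_{a,b}p_{ab}D(r_a\|\theta r_b),
\label{program}
\end{equation}
\emph{where the $r_a$ are laws on patterns with $r_a(\xi_a=x,\eta_b=y)=Q_{ab}(x,y)$. For moves in general position, the minimum, when finite, is the least limit of the left side along Hamiltonian systems whose reading laws tend to $Q$.}

\emph{(b) For $d=2$ and $S\geq2$, every Hamiltonian system satisfies Eq.~(\ref{law}) with left side $\frac14\sum_{a,b}W_{ab}$. For moves in general position and $2\leq S<4$, equality holds for a mechanical behavior in which the readings of every protocol have the same law as the reversed readings of its reverse.}
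\medskip

The inequality in (a) is Eq.~(\ref{matrix}) coarse grained to patterns. The minimum is lower semicontinuous in $Q$, by compactness and the lower semicontinuity of $D$, so no sequence does better. To attain it, take a finite model whose states at every station are the patterns, and let each inward move be the identity. At the center, take the uniform law, a constant reading, and the exchange as $\theta$. At station $a$, take the law $r_a$, the reading $\xi_a$, and the identity as $\theta$. Each outward move is then the exchange, so the reading laws are $Q_{ab}$ and $W_{ab}=D(r_a\|\theta r_b)$. If some $r_a$ has zeros, mix a vanishing amount of the uniform law into all of them. The values converge, by convexity and lower semicontinuity. The particle construction completes the proof of (a).

For (b), say that $z$ fails at $(a,b)$ if $\xi_a\eta_b\neq s_{ab}$. The four products $\xi_a\eta_b$ multiply to $1$, and the four $s_{ab}$ to $-1$. So every $z$ fails at some pair $(a^*(z),b^*(z))$. Consider two laws for $(a,b,z)$, namely $\mathbb P=\frac14\rho_a$ and $\mathbb Q=\frac14\theta\rho_b$. By Eq.~(\ref{matrix}), $\frac14\sum W_{ab}=D(\mathbb P\|\mathbb Q)$. Put $\epsilon=(4-S)/4\leq\frac12$. Under $\mathbb P$, the probability that $z$ fails at $(a,b)$ is $\epsilon/2$. It is the same under $\mathbb Q$, since $(a,b,z)\mapsto(b,a,\theta z)$ exchanges the two laws and preserves failure.

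Let $I$ and $J$ be the indicators of $a=a^*(z)$ and $b=b^*(z)$. Under $\mathbb P$, the label $b$ is independent of $(a,z)$, so $J$ is a fair bit independent of $I$. Since $I=J=1$ implies failure, $\mathbb P(I=1)\leq\epsilon$. Likewise, under $\mathbb Q$, the bit $I$ is fair and independent of $J$, and $\mathbb Q(J=1)\leq\epsilon$. Coarse graining to $(I,J)$, and writing $D_2$ for the binary relative entropy, we obtain
\begin{equation}
D(\mathbb P\|\mathbb Q)\geq D_2(\epsilon\|\tfrac12)+D_2(\tfrac12\|\epsilon)=(\tfrac12-\epsilon)\ln\frac{1-\epsilon}{\epsilon}.
\label{two}
\end{equation}
This is Eq.~(\ref{law}). The first term is an information cost of the kind that Hall and Branciard found for measurement-dependent Bell models~\cite{hall}, and it never exceeds $\ln2$. The second comes from the backward experiments, and it diverges as $S\to4$.

For equality, use the finite model of (a), restricted to the eight patterns that fail exactly once. There are two for each pair. Give a pattern the weight $r_a=\epsilon/4$ if $a^*=a$, and $(1-\epsilon)/4$ otherwise. Each $D(r_a\|\theta r_b)$ then equals the right side of Eq.~(\ref{two}), and
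\[
Q_{ab}(x,y)=\tfrac14\big(1+\tfrac14S\,s_{ab}\,xy\big).
\]
Partition any tree into the stars around its nodes at the central station, and glue the laws that this model gives to these stars. By Theorem~1 the resulting behavior is mechanical, with convergent mean works. Its readings at the outer stations form a Markov chain with uniform marginals and transition probabilities $2Q_{ab}(x,y)=2Q_{ba}(y,x)$. They therefore show no arrow of time in any protocol. This proves Theorem~3.

The extreme case is easy to describe. A fair bit, visible only at the outer stations, flips whenever the control goes from station 2 to the center and back, and otherwise stays as it is. No work is ever done. This behavior is admissible and logically reversible, but it has $S=4$. Its readings cannot even be approached with bounded dissipation. Its forgetful version has $S=4\varepsilon$ and no dissipation, so by Theorems~1 and~3 it is not mechanical for $\varepsilon>\frac12$. The threshold in Theorem~2 is thus exact for $d=2$.

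Our second illustration involves no readings. Define angles in $[0,\pi/2]$ by $\cos\vartheta_{ab}=\langle e^{-W_{\rm diss}/2}\rangle_{ab}$. By Eq.~(\ref{micro}), $e^{-W_{\rm diss}}=\theta\rho_b/\rho_a$ at the central phase point. So $\vartheta_{ab}=\vartheta_{ba}$ is the angle between the unit vectors $\sqrt{\rho_a}$ and $\sqrt{\theta\rho_b}$. The triangle inequality along $\rho_2,\theta\rho_1,\rho_1,\theta\rho_2$ gives
\begin{equation}
\vartheta_{22}\leq\vartheta_{11}+2\vartheta_{12}.
\label{angle}
\end{equation}
This passes to mechanical limits, since $\langle e^{-W_{\rm diss}}\rangle=1$ makes $e^{-W_{\rm diss}/2}$ uniformly integrable.

Equation~(\ref{angle}) does not follow from admissibility. On each arrival at the center, say from $a$, draw a fresh sign $\sigma$ with probability $\frac12(1+\sigma/2)$ and dissipate $\ln(1+\sigma/2)$. On leaving toward $b$, dissipate $-\ln(1+\sigma'/2)$. Here $\sigma'=s_{ab}\sigma$, or $\sigma'$ is a fair sign if the protocol began at the center. This is causal, and Eq.~(\ref{crooks}) holds for each visit to the center. Yet $\vartheta_{11}=\vartheta_{12}=0<\vartheta_{22}$.

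Our last illustration shows that quantum mechanics can escape the classical bounds by a wide margin. It uses the hidden matching problem~\cite{matching}. Take $n$ qubits, with $N=2^n$ basis states labeled by bit strings, and with zero Hamiltonian at every station. The equilibrium state is maximally mixed, and the work vanishes in every run. The readings are basis measurements at the outer stations. Any real orthogonal matrix is a product of reflections, so a move can implement it with real, hence time-reversal invariant, Hamiltonians. The reversed move implements its transpose.

We use two families of outer stations. For each $a\in\{\pm1\}^N$, the inward move maps $|x\rangle$ to $N^{-1/2}\sum_i(-1)^{x\cdot i}a_i|i\rangle$. For each nonzero bit string $b$, it maps the basis onto the vectors $(|i\rangle+\sigma|i\oplus b\rangle)/\sqrt2$, $\sigma=\pm1$. The last reading of protocol $ab$ thus names a pair $\{i,i\oplus b\}$ and a sign $\sigma$. With certainty,
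\begin{equation}
\sigma\,(-1)^{x\cdot b}\,a_ia_{i\oplus b}=1 .
\label{parity}
\end{equation}

\medskip
\noindent\textbf{Theorem 4.} \emph{If a classical Hamiltonian system reproduces each of these laws $Q_{ab}$ within total variation distance $\frac14$, then the uniform average of $W_{ab}$ over these $a$ and $b$ is at least $\frac19\sqrt{2^n-1}-n\ln2-\frac18$.}
\medskip

To see this, draw $a$ uniformly, draw $z$ from $\rho_a$, and put $x=\xi_a(z)$. For each $b$, the average of $D(\rho_a\|\theta\rho_b)$ over $a$ is at least the mutual information $I(a;z)$, and $I(a;z)\geq I(a;z,x)-\ln N$. Let $G$ be the sum over $b$ of the left side of Eq.~(\ref{parity}), with the pair and the sign read from $\eta_b(z)$. Then $\langle G\rangle\geq(N-1)/2$. Different $b$ give different pairs. So for fixed $(z,x)$ we have $G=\frac12a^{\mathsf T}Aa$, where $A$ is symmetric with zero diagonal and ${\rm tr}A^2=2(N-1)$.

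Put $t=1/(\pi\sqrt{2(N-1)})$ and $B=\pi tA/2$, so that ${\rm tr}B=0$ and ${\rm tr}B^2=\frac14$. A uniform $a$ is the sign vector of a standard Gaussian $\zeta$, and $\mathbb E[\zeta_i\zeta_j|a]=\frac2\pi a_ia_j$ for $i\neq j$. For fixed $A$, Jensen's inequality and the bound $-\ln(1-s)\leq s+s^2$ for $|s|\leq\frac12$ give
\[
\mathbb E_a\,e^{tG}\leq\mathbb E\,e^{\zeta^{\mathsf T}B\zeta/2}=\det(1-B)^{-1/2}\leq e^{1/8}.
\]
Now apply $D(\mu\|\nu)\geq\langle f\rangle_\mu-\ln\langle e^f\rangle_\nu$, with $f=tG$, to the joint law of $a$ and $(z,x)$ and the product of its marginals. This yields $I(a;z,x)\geq\sqrt{N-1}/(2\sqrt2\pi)-\frac18$. Since $2\sqrt2\pi<9$, Theorem~4 follows.

The link between memory of the drive and dissipation appears in Ref.~\cite{still}. Quantum energy advantages have been obtained for oracle problems, adaptive agents and lossy links~\cite{advantage}. In Theorem~4 the cost is the dissipated work of Eq.~(\ref{kpv}), and the competitor is any classical Hamiltonian system that starts in equilibrium. The cost of taking readings is counted on neither side.

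We close by examining the scope of these results. One might suspect that Eq.~(\ref{branch}) amounts to a Bell test at each intermediate station. It is stronger. Take three successive moves $a\in\{1,2,3\}$, $(\alpha,\beta)\in\{\pm1\}^3\times\{\pm1\}^3$ and $c\in\{1,2,3\}$, with no dissipation and with end correlations $\langle xy\rangle=\nu\alpha_a\beta_c$. For $\nu=\frac12$ there is a local hidden variable model across the first junction: take $\xi$ uniform, $x=\xi_a$, and $y=\beta_c\,{\rm sgn}(\alpha\cdot\xi)$. By symmetry there is one across the second. In a Hamiltonian system without dissipation, however, the possible first readings $\xi$ and last readings $\eta$ both have equilibrium laws, independent of $(\alpha,\beta)$. Averaging $9\nu=\langle(\alpha\cdot\xi)(\beta\cdot\eta)\rangle\leq\frac12\langle(\alpha\cdot\xi)^2+(\beta\cdot\eta)^2\rangle$ over $(\alpha,\beta)$ then gives $\nu\leq\frac13$.

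The rules (A)--(C), and all the inequalities derived above for Hamiltonian systems, hold for arbitrary moves. General position is used only to build systems, and hence for the converse, for Theorem~2 and for sharpness. It allows pauses within a move. It excludes a pure pause as a move of its own, and two moves that trace the same path at different speeds. Our systems reproduce the data only in a limit, with finely tuned potentials and an unrestricted dependence on $\lambda$. A prescribed coupling, such as a force on an observed coordinate, may impose further constraints. We have not determined these, nor the quantum counterpart of Theorem~1.

\end{document}
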